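# NON-LINEAR REGRESSIONS CAN DECOUPLE A GAUSSIAN PAIR IF AND ONLY IF IT IS CONFOUNDED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability arguments for additive noise models recognize latent confounding as dependence that no non-linear regression can remove. They rest on a residual faithfulness assumption, which is motivated by the restrictive differential equation that any smooth exception must solve. We ask whether exceptions exist in the simplest confounded model. Given a Gaussian pair $(X,Y)$, are there non-affine functions $g,k$ such that $X-g(Y)$ and $Y-k(X)$ are exactly independent? We prove that such Borel functions exist if and only if $X$ and $Y$ are *correlated*, which reverses the usual criterion. For every nonzero correlation we construct uncountably many solutions, all with finite moments of every order. For independent variables every Borel solution is affine, with no moment or regularity assumption. The differential equation cannot detect this dichotomy, because continuously differentiable solutions are affine at every correlation. Our construction starts from randomized regressions and removes the randomness by convex integration, using operators that preserve the joint law of the residuals exactly.

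## 1 INTRODUCTION

Independence of regression residuals is a basic tool of causal discovery. In additive noise models it orients edges (Hoyer et al., 2008; Peters et al., 2014). With hidden variables it also detects confounding: a pair is declared confounded if its residuals remain dependent for all admissible regression functions (Maeda & Shimizu, 2021; Ashman et al., 2023; Pham et al., 2026). Admissibility is defined by a residual faithfulness condition, which postulates that residuals sharing a noise term are dependent.

Anonymous (2027) adopts this criterion for models in which confounding is a correlation between Gaussian noise terms. Linear regression removes such a correlation, so the regression functions must be non-linear. To support the assumption, their Proposition 3.1 studies the map

$$(x,y)\mapsto(x-g(y),\;y-k(x))$$

and derives a partial differential equation that twice continuously differentiable $g,k$ must satisfy if the outputs are independent. This does not decide whether non-linear solutions exist. We ask: *can confounding be regressed away non-linearly, using only the two confounded variables?*

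The closest earlier work concerns smooth functions. The case in which one function is constant is the reversibility problem of Hoyer et al. (2008). Mooij et al. (2011) allow both functions to vary and prove generic identifiability of the graph for Gaussian residuals under a contraction condition. Independence of linear and polynomial statistics of Gaussian vectors is classical (Kagan et al., 1973). To our knowledge, the question has not been considered for general functions.

**Contributions.** We answer the question for every nondegenerate Gaussian pair.

- For nonzero correlation, we construct uncountably many non-affine Borel solutions. Independence is exact and requires no third variable.
- For zero correlation, we prove that every Borel solution is affine.
- For every correlation, we show that $C^1$ solutions are affine, without assuming invertibility or Gaussian residuals.
- We transfer the construction to every confounded pair in a bow-free model.

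The construction uses rapid oscillations in the manner of Nash (1954), organized by the Baire category argument found in De Lellis & Székelyhidi (2009). Its goal resembles the elimination of randomization by Dvoretzky et al. (1951), although our constraints are infinitely many and bilinear. Heavy-tailed noise absorbs signed perturbations, as in Ruzsa & Székely (1988) and Pomatto et al. (2020). The new ingredient is a family of perturbations that preserves the residual law exactly. The rigidity proof combines the method of Cramér (1936) with the separate analyticity argument of Bernstein (1912).

**Outline.** Section 2 introduces the model. Section 3 states the results, and Section 4 develops the construction. All proofs not given there are in Appendix A.

## 2 BACKGROUND

### 2.1 Structural equations with correlated Gaussian noise

Let $G$ be an acyclic directed mixed graph on $\{1,\dots,d\}$. The model of Anonymous (2027) is

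$$X_i=f_i(\mathbf X_{\mathrm{pa}(i)})+\varepsilon_i,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\Sigma), \tag{1}$$

where $\Sigma=(\sigma_{ij})$ is positive definite and, for $i\ne j$, $\sigma_{ij}=0$ unless $i\leftrightarrow j$. The graph is *bow-free* if no pair is joined by both a directed and a bidirected edge. The two-node graphs without a directed edge give exactly the nondegenerate Gaussian pairs.

Our question is invariant under affine changes of each variable. We therefore let $(X,Y)$ be jointly Gaussian with standard normal marginals and correlation $\rho\in(-1,1)$, and write $\tau=\sqrt{1-\rho^2}$.

### 2.2 Decoupling pairs

**Definition 2.1.** *Borel functions $g,k:\mathbb R\to\mathbb R$ form a decoupling pair if*

$$U=X-g(Y)\quad\text{and}\quad V=Y-k(X)$$

*are independent. Functions that agree almost everywhere are identified.*

**Example 2.1.** Affine functions with slopes $\alpha_1,\alpha_2$ form a decoupling pair if and only if $\rho(1+\alpha_1\alpha_2)=\alpha_1+\alpha_2$. Thus affine decoupling pairs exist for every $\rho$.

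## 3 RIGIDITY AND FLEXIBILITY

We begin with the functions that a differential equation can describe.

**Proposition 3.1 (Smooth pairs).** *For every $\rho$, if $g,k\in C^1(\mathbb R)$ form a decoupling pair, then both are affine.*

Without smoothness, there are two cases.

**Proposition 3.2 (No confounding).** *If $\rho=0$, then both functions of every decoupling pair are affine.*

**Proposition 3.3 (Confounding).** *Let $\rho\neq0$. There is a law $\Lambda$, the convolution of a normal law and a Laplace law, such that*

$$(X-g(Y),\;Y-k(X))\sim\Lambda\otimes\Lambda$$

*for uncountably many Borel pairs $(g,k)$.*

Since $\Lambda$ is not normal, neither function in such a pair is affine. Since $g(Y)=X-U$ and $k(X)=Y-V$, both have finite moments of every order. Together, the two cases give the main result.

**Theorem 3.1 (Non-linear decoupling).** *A nondegenerate Gaussian pair admits a decoupling pair of non-affine functions if and only if its correlation is nonzero.*

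The theorem also applies inside larger models.

**Corollary 3.1.** *Let $\mathbf X$ follow (1) with $G$ bow-free, and let $\sigma_{ij}\ne0$ for some $i\ne j$. There are Borel functions $g_i(\mathbf x_{-i})$, non-affine in $x_j$, and $g_j(\mathbf x_{-j})$, non-affine in $x_i$, such that $X_i-g_i(\mathbf X_{-i})$ and $X_j-g_j(\mathbf X_{-j})$ are independent. Each residual depends on both $\varepsilon_i$ and $\varepsilon_j$, and on no other noise term.*

Indeed, take a non-affine decoupling pair $(g,k)$ for $(\varepsilon_i,\varepsilon_j)$ and set

$$g_i=f_i+g(x_j-f_j),\qquad g_j=f_j+k(x_i-f_i).$$

By bow-freeness, neither $f_i$ nor $f_j$ involves $x_i$ or $x_j$. The residuals are $\varepsilon_i-g(\varepsilon_j)$ and $\varepsilon_j-k(\varepsilon_i)$.

This is consistent with Lemma 3.1 of Anonymous (2027), which admits only continuous, residually faithful pairs. It shows that non-linearity and integrability cannot replace those restrictions.

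## 4 CONSTRUCTION

We now prove Proposition 3.3. Replacing $Y$ by $-Y$ if necessary, assume $\rho>0$. Set $\beta=(1-\tau)/\rho$ and $\mu=\tau/\rho$. Then $0<\beta<1$ and

$$\beta+\mu=1/\rho,\qquad \mathrm{Cov}[X-\beta Y,X]=\tau,\qquad \mathrm{Cov}[X-\beta Y,Y]=\tau\beta. \tag{2}$$

In particular, $X-\beta Y$ and $Y-\beta X$ are independent.

### 4.1 Randomized regressions

Let $K(x,\cdot)$ and $L(y,\cdot)$ be probability densities. Given $(X,Y)$, draw $N\sim K(X,\cdot)$ and $M\sim L(Y,\cdot)$ independently, and form

$$U=X-\beta Y+\mu M,\qquad V=Y-\beta X+\mu N. \tag{3}$$

Let $\ell(n)=e^{-|n|}/2$, let $\gamma$ be the $\mathcal N(0,6)$ density, and put $w=\ell*\gamma$. The characteristic function of $w$ is

$$\kappa(t)=e^{-3t^2}/(1+t^2),$$

and $w(n)e^{|n|}$ is bounded above and away from zero. If $K(x,\cdot)=L(y,\cdot)=w$, then $U$ and $V$ are independent with a common law, which we take as $\Lambda$. We will deform both kernels into point masses while preserving $(U,V)\sim\Lambda\otimes\Lambda$.

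### 4.2 Dual pairs of operators

For $a\in\mathbb R$ and $0<b\le1$, let $\mathcal B_{a,b}$ be the Banach space of entire functions with finite norm

$$\|h\|_{a,b}=\sup_{x,y\in\mathbb R}|h(x+\mathrm iy)|\exp\Big(-a|x|-\frac{by^2}{2\tau}\Big).$$

Write $\mathcal B^+=\mathcal B_{3,1}$, $\mathcal B^-=\mathcal B_{-3,1}$ and $\mathcal B^0=\mathcal B_{3,1/2}$. The last two spaces embed continuously in the first. On $\mathcal B^+$ we use the bounded symmetric bilinear form

$$\langle h,q\rangle=\mathbb E[h(X)q(Y)].$$

An operator is *real* if it commutes with the conjugation $h\mapsto\overline{h(\bar z)}$.

**Definition 4.1.** *Real linear operators $A,B$ on $\mathcal B^+$ form a dual pair if $A-I$ and $B-I$ are bounded from $\mathcal B^+$ to $\mathcal B^-$, $A1=B1=1$, and*

$$\langle Ah,Bq\rangle=\langle h,q\rangle\qquad\text{for all }h,q\in\mathcal B^+.$$

Let $e_t(z)=e^{\mathrm itz}$. To a bounded operator $S:\mathcal B^0\to\mathcal B^+$ we associate a symbol and a kernel,

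$$\chi_S(x,t)=e^{-\mathrm itx+\tau t^2}(Se_t)(x+\mathrm i\tau t),\qquad K_S(x,n)=\frac1{2\pi}\int_{\mathbb R} e^{-\mathrm itn}\kappa(t)\chi_S(x,t)\,dt .$$

For real $t$ we have $|\chi_S(x,t)|\le\|S\|e^{3|x|+5t^2/2}$, so $K_S$ is well defined and continuous. It is linear in $S$, it is real when $S$ is real, and $K_I(x,n)=w(n)$. We measure kernels by

$$\|K\|_*=\sup_{x,n}|K(x,n)|e^{|n|}.$$

**Lemma 4.1 (Kernel bound).** *There are constants $C,C'$ such that every bounded $S:\mathcal B^0\to\mathcal B^-$ satisfies*

$$\|K_S\|_*\le C\sum_\pm\int_{\mathbb R}e^{-3t^2/2}\,\|Se_{t\pm2\mathrm i}\|_{-3,1}\,dt\le C'\|S\|.$$

Call a dual pair *positive* if $K_A,K_B\ge ce^{-|n|}$ for some $c>0$. The pair $(I,I)$ is positive.

**Lemma 4.2 (Invariance).** *If $(A,B)$ is a positive dual pair, then $K_A(x,\cdot)$ and $K_B(y,\cdot)$ are probability densities. With $K=K_A$ and $L=K_B$, the residuals (3) have law $\Lambda\otimes\Lambda$.*

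The next lemma is the main step. A rapid oscillation of fixed amplitude in one kernel can be compensated exactly by arbitrarily small corrections.

**Lemma 4.3 (Oscillation).** *Let $(A,B)$ be a dual pair and $\epsilon>0$. Let $H:\mathbb R^2\to\mathbb R$ be continuous and compactly supported, with $\int H(x,n)\,dn=0$ for all $x$. For every sufficiently large $\nu$ there is a dual pair $(A',B')$ with*

$$\|K_{A'}-K_A-\cos(\nu x)H\|_*<\epsilon,\qquad \|K_{B'}-K_B\|_*<\epsilon .$$

*The same holds with the roles of $A$ and $B$ exchanged.*

### 4.3 Removing the randomness

*Proof of Proposition 3.3.* For a positive dual pair, let $m_A(x)$ and $v_A(x)$ be the mean and variance of $\tanh n$ under $K_A(x,\cdot)$. Define $m_B,v_B$ likewise. Below, $\|\cdot\|_2$ is the norm of $L^2=L^2(\mathcal N(0,1))$.

Let $\mathcal S$ be the weak closure in $L^2\times L^2$ of all such points $(m_A,m_B)$. It is bounded, hence weakly compact and metrizable. The norm is lower semicontinuous on $\mathcal S$, so its points of continuity form a dense $G_\delta$ set. Fix such a point $p=(p_1,p_2)$. Every sequence in $\mathcal S$ that converges weakly to $p$ then converges strongly.

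Let $(A_r,B_r)$ be any sequence of positive dual pairs with $(m_{A_r},m_{B_r})\to p$. We claim that

$$\|v_{A_r}\|_2\to0\quad\text{and}\quad\|v_{B_r}\|_2\to0. \tag{4}$$

For a nonzero continuous cutoff $0\le\zeta\le1$ of compact support, put

$$H(x,n)=\tfrac14\zeta(x)\zeta(n)\big(\tanh n-c(x)\big)K_{A_r}(x,n),$$

where $c(x)\in(-1,1)$ is the mean of $\tanh$ under the weight $\zeta(n)K_{A_r}(x,n)$. Then $\int H\,dn=0$ and $|H|\le K_{A_r}/2$. As $\zeta\uparrow1$, the function $\int H\tanh n\,dn$ converges boundedly to $v_{A_r}/4$. For a suitable cutoff and small $\epsilon$, Lemma 4.3 therefore gives, for all large $\nu_r$, a *positive* dual pair with

$$\big\|m_{A'_r}-m_{A_r}-\tfrac14\cos(\nu_rx)v_{A_r}\big\|_2<1/r,\qquad\|m_{B'_r}-m_{B_r}\|_2<1/r .$$

By the Riemann–Lebesgue lemma, we can choose the $\nu_r$ so that $\cos(\nu_rx)v_{A_r}\to0$ weakly and $\|\cos(\nu_rx)v_{A_r}\|_2\ge\|v_{A_r}\|_2/2$. The new points converge weakly to $p$, hence strongly. This forces $\|v_{A_r}\|_2\to0$, and symmetry completes the proof of (4).

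Draw $N_r,M_r$ from these kernels as in (3). Then

$$\mathbb E[(\tanh N_r-p_1(X))^2]=\mathbb E[v_{A_r}(X)]+\|m_{A_r}-p_1\|_2^2\to0 .$$

By Lemma 4.2, $Y-\beta X+\mu N_r\sim\Lambda$, so $(N_r)$ is tight. Thus $|p_1(X)|<1$ almost surely, and $N_r\to\operatorname{artanh}p_1(X)$ in probability. The same argument applies to $M_r$. Define

$$g(y)=\beta y-\mu\operatorname{artanh}p_2(y),\qquad k(x)=\beta x-\mu\operatorname{artanh}p_1(x).$$

The residuals (3) converge in probability to $(X-g(Y),Y-k(X))$, which consequently has law $\Lambda\otimes\Lambda$.

Distinct points $p$ give distinct pairs. An isolated point of $\mathcal S$ would be a continuity point arising from a positive dual pair. Applying (4) to a constant sequence would then give $v_A=0$, which is impossible. Hence $\mathcal S$ has no isolated points, and its dense $G_\delta$ subsets are uncountable. □

## 5 CONCLUSION

For Gaussian pairs, the residual criterion depends on the regularity of the regression functions. Among $C^1$ functions, excluding affine regressions makes confounding irremovable. Among Borel functions, confounding is precisely what makes non-affine decoupling possible. Our construction does not yield continuous functions, and we have not determined whether continuous non-affine decoupling pairs exist when $\rho\ne0$. It also remains to classify Borel decoupling pairs for a non-linear directed edge.

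## A PROOFS

### A.1 Smooth pairs

*Proof of Proposition 3.1.* Let $p$ be the density of $(X,Y)$. The variable $V$ is the sum of $\rho X-k(X)$ and an independent $\mathcal N(0,\tau^2)$ variable. Its density $p_V$ is therefore positive and bounded on $\mathbb R$ and extends to an entire function. The same holds for $p_U$.

By independence, $(U,V)$ has a bounded density. Hence the Jacobian $J=1-g'(y)k'(x)$ has no zero. Otherwise a disc of radius $r$ about a zero, with probability of order $r^2$, would be mapped into a set of area $o(r^2)$.

The maps $x\mapsto x-g(v+k(x))$ have derivative $J$, so they are strictly monotone in a common direction. If $J>0$, put

$$Q(x,v)=\frac1{p_V(v)}\int_{-\infty}^xp(r,v+k(r))\,dr .$$

If $J<0$, integrate over $(x,\infty)$ instead. Conditioning on $V$ and using independence and continuity gives

$$\mathbb P(U\le x-g(y))=Q(x,y-k(x))\qquad\text{for all }x,y.$$

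Differentiation yields $p_U=Q_x-k'Q_v$ and $-g'p_U=Q_v$. Consequently,

$$p_U(x-g(y))\,p_V(y-k(x))\,\big(1-g'(y)k'(x)\big)=\pm p(x,y). \tag{5}$$

For fixed $x$, both $Q_x$ and $Q_v$ are meromorphic in $v\in\mathbb C$. Thus $g'=-Q_v/(Q_x-k'Q_v)$ extends meromorphically to $\mathbb C$. Continue $g$ analytically along any path avoiding the poles of $g'$. Equation (5) persists, and its right side never vanishes. Therefore $g'$ omits $1/k'(x)$ whenever $k'(x)\neq0$. By Picard's theorem, $g'$ or $k'$ is constant.

By symmetry, assume that $g$ is affine. Then $U$ is Gaussian, and (5) shows that $(\log p_V)'(y-k(x))$ is affine in $(x,y)$. Fixing $x$ shows that $(\log p_V)'$ is affine. Its slope is nonzero because $p_V$ is integrable. Hence $k$ is affine. □

### A.2 The unconfounded case

We use the following standard extension argument.

**Lemma A.1.** *Let $\Omega\subset\mathbb C$ be an open disc and $I\subset\Omega$ a nondegenerate compact real interval. Let $F$ be bounded and holomorphic on $\Omega\times\{|t|<\epsilon\}$. Suppose that the functions $F(s,\cdot)$, $s\in I$, extend to entire functions that are uniformly bounded on compact sets. Then $F$ extends holomorphically to $\Omega\times\mathbb C$.*

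*Proof.* Write $F=\sum_nF_n(s)t^n$. Cauchy's estimates show that $|F_n|^{1/n}$ is uniformly bounded on $\Omega$ and tends to zero uniformly on $I$. The two-constants theorem gives, for each compact $E\subset\Omega$, an $\alpha\in(0,1)$ with

$$\sup_E|F_n|\le\Big(\sup_I|F_n|\Big)^\alpha\Big(\sup_\Omega|F_n|\Big)^{1-\alpha}.$$

Thus the series converges locally uniformly on $\Omega\times\mathbb C$. □

*Proof of Proposition 3.2.* Define

$$F_1(s,t)=\mathbb E\,e^{\mathrm isX-\mathrm itk(X)}\ \text{ on }\mathbb C\times\mathbb R,\qquad F_2(s,t)=\mathbb E\,e^{\mathrm itY-\mathrm isg(Y)}\ \text{ on }\mathbb R\times\mathbb C .$$

Each function is continuous, and entire of order at most two in its complex argument. For a small interval $I=[-\delta,\delta]$, the ratios

$$D_l(s,t)=\frac{F_l(s,t)}{F_l(s,0)F_l(0,t)},\qquad l=1,2,$$

are defined on $\mathbb C\times I$ and $I\times\mathbb C$, respectively. Since $X$ and $Y$ are independent, $F_1F_2$ is the characteristic function of $(U,V)$. Independence of $U$ and $V$ gives $D_1D_2=1$ on $I^2$.

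*Step 1: Joint analyticity.* Shrink $\delta$ so that $|D_2|\ge1/2$ for $s\in I$ and $|t|\le2\delta$. With either variable fixed in $I$, the function $D_1|_{I^2}$ extends holomorphically in the other to the disc of radius $2\delta$, with a uniform bound. Chebyshev coefficients of such functions decay geometrically. Hence, for some $\varrho<1$, the double Chebyshev coefficients of $D_1$ on $I^2$ satisfy

$$|c_{mn}|\le C\min(\varrho^m,\varrho^n)\le C\varrho^{(m+n)/2}.$$

The double series therefore extends $D_1$ holomorphically to a neighborhood of $I^2$.

*Step 2: Absence of zeros.* Lemma A.1, with the variables exchanged, extends $D_1$ holomorphically to $\mathbb C\times\Delta$ for a disc $\Delta$ about zero. Let $\Omega\supset I$ be any disc. Since $D_1(s,0)=1$, the function $1/D_1$ is bounded and holomorphic on $\Omega\times\{|t|<\epsilon\}$ for some $\epsilon>0$. For $s\in I$ it agrees with the entire function $D_2(s,\cdot)$.

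By Lemma A.1, $1/D_1$ extends holomorphically to $\Omega\times\mathbb C$. The product of this extension with $D_1$ equals one on $\Omega\times\Delta$. As $\Omega$ was arbitrary, $F_1(\cdot,t)$ has no complex zero for any sufficiently small real $t$.

*Step 3: Conclusion.* For such $t$, Hadamard's factorization theorem shows that $F_1(\cdot,t)$ is the exponential of a polynomial of degree at most two. It is also the Fourier transform of $e^{-\mathrm itk(x)}$ times the standard normal density, so it is square-integrable on $\mathbb R$. Fourier inversion gives

$$e^{-\mathrm itk(x)}=e^{-\mathrm i\pi_t(x)}\quad\text{almost everywhere},$$

with a real polynomial $\pi_t$ of degree at most two.

Fix a small $t>0$. For every integer $n\ge1$, the polynomial $n\pi_{t/n}-\pi_t$ takes values in $2\pi\mathbb Z$ and is thus constant. It follows that $tk-\pi_t$ lies almost everywhere in a single coset of $2\pi n\mathbb Z$. Since $n$ is arbitrary, $tk-\pi_t$ is almost everywhere constant. Thus $k$ is a polynomial, and by symmetry so is $g$. Proposition 3.1 completes the proof. □

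### A.3 Kernels and invariance

*Proof of Lemma 4.1.* Write $t=t_1+\mathrm it_2$. For $|t_2|<3$,

$$\|e_t\|_{3,1/2}=e^{\tau t_1^2}\le e^{t_1^2}. \tag{6}$$

By Cauchy's estimates, $t\mapsto e_t$ is holomorphic from this strip to $\mathcal B^0$. Hence $\chi_S(x,\cdot)$ is holomorphic there. For $|t_2|\le2$,

$$|\chi_S(x,t)|\le e^{2|x|+\tau t_1^2-3|x-\tau t_2|+\tau t_1^2/2}\,\|Se_t\|_{-3,1}\le Ce^{3t_1^2/2}\|Se_t\|_{-3,1}.$$

The function $K_S(x,\cdot)$ is the convolution of $\ell$ with

$$n\mapsto\frac1{2\pi}\int e^{-\mathrm itn-3t^2}\chi_S(x,t)\,dt .$$

Moving the contour to $t_2=-2\operatorname{sgn}n$ produces a factor $e^{-2|n|}$. Since $\ell*e^{-2|\cdot|}\le Ce^{-|\cdot|}$, the first inequality follows. The second follows from (6). □

We next need the Gaussian shift formula. Let $Z$ be a real linear combination of $X,Y$ and let $\xi\in\mathbb C$. Let $F$ be entire on $\mathbb C^2$, with at most exponential growth when the imaginary parts are bounded. Completing the square and shifting contours gives

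$$\mathbb E[e^{\xi Z}F(X,Y)]=\mathbb E[e^{\xi Z}]\;\mathbb E\big[F(X+\xi\,\mathrm{Cov}[Z,X],\,Y+\xi\,\mathrm{Cov}[Z,Y])\big]. \tag{7}$$

*Proof of Lemma 4.2.* By Lemma 4.1, $K_A(x,\cdot)=w+K_{A-I}(x,\cdot)$ is integrable. Its Fourier transform is $\kappa(t)\chi_A(x,t)$, which equals one at $t=0$ because $A1=1$. The same holds for $B$.

For real $s,t$, let $Z=s(X-Y/\rho)+t(Y-X/\rho)$. Since $\beta+\mu=1/\rho$,

$$\mathbb E\,e^{\mathrm i(sU+tV)}=\kappa(\mu s)\kappa(\mu t)e^{\tau\mu^2(s^2+t^2)}\,\mathbb E\big[e^{\mathrm iZ}(Ae_{\mu t})(X+\mathrm i\tau\mu t)\,(Be_{\mu s})(Y+\mathrm i\tau\mu s)\big].$$

We have $\mathrm{Cov}[Z,X]=-\tau\mu t$ and $\mathrm{Cov}[Z,Y]=-\tau\mu s$. By (7), the last expectation equals

$$\mathbb E[e^{\mathrm iZ}]\,\langle Ae_{\mu t},Be_{\mu s}\rangle=\mathbb E[e^{\mathrm iZ}]\,\langle e_{\mu t},e_{\mu s}\rangle .$$

The law of $(U,V)$ is therefore the same as for $(A,B)=(I,I)$. □

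### A.4 Oscillations

*Proof of Lemma 4.3.* The last assertion follows from symmetry of the bilinear form. We prove the first in four steps.

*Step 1: Reduction of $H$.* We claim that $H$ can be approximated in $\|\cdot\|_*$ by finite sums

$$\sum_l\theta_l(x)\big(w(n-c_l)-w(n)\big),\qquad\theta_l(x)=\int_{\mathbb R}\vartheta_l(\omega)e^{\mathrm i\omega x}\,d\omega. \tag{8}$$

Here $c_l$ and $\theta_l$ are real, $\vartheta_l$ is entire, and $|\vartheta_l(\omega+\mathrm i\eta)|\le Ce^{-\delta\omega^4}$ for some $\delta>0$, locally uniformly in $\eta$.

A partition of unity in $x$, followed by mollification in $n$, reduces the claim to products $u(x)m(n)$ with $u,m\in C_c^\infty$ and $\int m=0$. Multiplying the Fourier transform of $u$ by $e^{-2\delta\omega^4}$ gives an admissible $\theta$, which tends uniformly to $u$ as $\delta\to0$.

The functions $\gamma(\cdot-c)-\gamma$ span a dense subspace of the zero-integral functions in $L^1(e^{|n|}dn)$. Indeed, if $|\psi(n)|\le Ce^{|n|}$ and $\psi$ annihilates them all, then $\psi*\gamma$ is constant. Completeness of the normal location family makes $\psi$ constant. Finally, $m=\ell*(m-m'')$, and convolution with $\ell$ is bounded from $L^1(e^{|n|}dn)$ to $\|\cdot\|_*$. This proves the claim, so we may assume that $H$ has the form (8).

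*Step 2: Three operators.* We write $S^\dagger$ for an operator satisfying $\langle Sh,q\rangle=\langle h,S^\dagger q\rangle$. Define

$$T_ch(z)=h(z+c),\qquad T_c^\dagger q(z)=e^{cz/\rho-c^2/(2\rho^2)}q(z-c/\rho),$$

$$W_\omega h(z)=e^{\mathrm i\omega z}h(z-\mathrm i\tau\omega),\qquad W_\omega^\dagger q(z)=e^{-\tau(1+\beta^2)\omega^2/2+\mathrm i\beta\omega z}\,q(z+\mathrm i\tau\beta\omega).$$

The adjoint relation for $T_c$ is (7) with $\xi Z=cY/\rho$. That for $W_\omega$ follows from (2) and (7) with $\xi Z=\mathrm i\omega(X-\beta Y)$, using $\mathrm{Var}[X-\beta Y]=\tau(1-\beta^2)$. The operator $T_c$ is bounded on every $\mathcal B_{a,b}$, and $T_c^\dagger$ is bounded from $\mathcal B_{a,1}$ to $\mathcal B_{a+|c|/\rho,1}$.

For real $\omega,\eta$ and $b<1$, substitution into the norms gives

$$|W_{\omega+\mathrm i\eta}h(x+\mathrm iy)|\le C_\eta\|h\|_{3,b}\,e^{C_b\omega^2}\,e^{3|x|-\eta x+y^2/(2\tau)}, \tag{9}$$

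$$|W^\dagger_{\omega+\mathrm i\eta}q(x+\mathrm iy)|\le C_\eta\|q\|_{3,1}\,e^{-\tau\omega^2/2}\,e^{3|x|-\beta\eta x+y^2/(2\tau)}, \tag{10}$$

with $C_\eta$ locally bounded in $\eta$. For (9), we used

$$-\omega y+\frac{b(y-\tau\omega)^2}{2\tau}\le\frac{y^2}{2\tau}+C_b\omega^2 .$$

The decay in (10) comes from the identity

$$-\frac{\tau(1+\beta^2)\omega^2}2-\beta\omega y+\frac{(y+\tau\beta\omega)^2}{2\tau}=\frac{y^2}{2\tau}-\frac{\tau\omega^2}2 .$$

The third operator is the Ornstein–Uhlenbeck operator

$$P_\lambda h(z)=\mathbb E\,h\big(\lambda z+\sqrt{1-\lambda^2}\,Z_0\big),\qquad Z_0\sim\mathcal N(0,1),\quad \tfrac12\le\lambda\le1 .$$

It satisfies $P_\lambda^\dagger=P_\lambda$, because $\langle P_\lambda h,q\rangle$ is the same bilinear form at correlation $\lambda\rho$. It is bounded, uniformly in $\lambda$, from $\mathcal B_{3,b}$ to $\mathcal B_{3,\lambda^2b}$ and from $\mathcal B_{-6,1}$ to $\mathcal B^-$.

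*Step 3: An oscillation with a small adjoint.* Put $\vartheta_{l,\nu}=\frac12\big(\vartheta_l(\cdot-\nu)+\vartheta_l(\cdot+\nu)\big)$. Define real operators by the pointwise integrals

$$\Theta_{l,\nu}=\int_{\mathbb R}\vartheta_{l,\nu}(\omega)W_\omega\,d\omega,\qquad\Theta_{l,\nu}^\dagger=\int_{\mathbb R}\vartheta_{l,\nu}(\omega)W^\dagger_\omega\,d\omega .$$

The decay of $\vartheta_l$ justifies Fubini's theorem for the adjoint relation. It also allows the contour to be moved to any line $\mathbb R+\mathrm i\eta$.

Taking $\eta=6\operatorname{sgn}x$ in (9) shows that $\Theta_{l,\nu}:\mathcal B_{3,b}\to\mathcal B^-$ is bounded for every $b<1$. Now let $a=6+\max_l|c_l|/\rho$ and $\eta_0=(a+3)/\beta$. Taking $\eta=\eta_0\operatorname{sgn}x$ in (10) gives

$$\|\Theta^\dagger_{l,\nu}\|_{\mathcal B^+\to\mathcal B_{-a,1}}\le C\sum_\pm\int|\vartheta_{l,\nu}(\omega\pm\mathrm i\eta_0)|\,e^{-\tau\omega^2/2}\,d\omega ,$$

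which tends to zero as $\nu\to\infty$. Set

$$R_{\nu,\lambda}=\sum_l\Theta_{l,\nu}(T_{c_l}-I)P_\lambda,\qquad R^\dagger_{\nu,\lambda}=\sum_lP_\lambda(T^\dagger_{c_l}-I)\Theta^\dagger_{l,\nu}.$$

For $\lambda<1$, both operators are bounded from $\mathcal B^+$ to $\mathcal B^-$. Moreover, $R_{\nu,\lambda}1=0$ and

$$\epsilon_\nu:=\sup_{1/2\le\lambda<1}\|R^\dagger_{\nu,\lambda}\|_{\mathcal B^+\to\mathcal B^-}\to0\qquad(\nu\to\infty). \tag{11}$$

The operator $R_{\nu,1}$ is bounded from $\mathcal B^0$ to $\mathcal B^-$. Since $(W_\omega e_t)(x+\mathrm i\tau t)=e^{\mathrm i\omega x}e_t(x+\mathrm i\tau t)$, its symbol is

$$\cos(\nu x)\sum_l\theta_l(x)(e^{\mathrm ic_lt}-1).$$

Its kernel is therefore $\cos(\nu x)H$. For $|\operatorname{Im}t|=2$, we have $P_\lambda e_t=e^{-(1-\lambda^2)t^2/2}e_{\lambda t}\to e_t$ in $\mathcal B^0$ as $\lambda\uparrow1$. Lemma 4.1, (6) and dominated convergence give, for fixed $\nu$,

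$$\|K_{R_{\nu,\lambda}}-\cos(\nu x)H\|_*\to0\qquad(\lambda\uparrow1). \tag{12}$$

*Step 4: Exact compensation.* Let $\phi(z)=\sqrt2e^{-z^2/2}$, so that $\phi\in\mathcal B^-$ and $\langle\phi,1\rangle=1$. For $R=R_{\nu,\lambda}$ with $\lambda<1$, put

$$Sh=Rh-\langle h,R^\dagger1\rangle\,\phi,\qquad S^\dagger q=R^\dagger\big(q-\langle\phi,q\rangle1\big).$$

These operators are real and adjoint, and $S1=S^\dagger1=0$. By (11), both $S-R$ and $S^\dagger$ have norm $O(\epsilon_\nu)$ from $\mathcal B^+$ to $\mathcal B^-$, uniformly in $\lambda$.

For large $\nu$, the Neumann series defines $E=(I+S^\dagger B)^{-1}$ on $\mathcal B^+$, with $\|E\|\le2$. Set

$$A'=A+S,\qquad B'=BE .$$

Both operators are real and fix the constant function $1$. Furthermore,

$$\langle A'h,B'q\rangle=\langle h,Eq\rangle+\langle h,S^\dagger BEq\rangle=\langle h,q\rangle .$$

Since $B$ is also bounded on $\mathcal B^-$, the difference $B'-B=-BS^\dagger BE$ has norm $O(\epsilon_\nu)$ from $\mathcal B^+$ to $\mathcal B^-$. Thus $(A',B')$ is a dual pair. Lemma 4.1 yields

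$$\|K_{A'}-K_A-K_R\|_*+\|K_{B'}-K_B\|_*=O(\epsilon_\nu),$$

uniformly in $\lambda$. For each sufficiently large $\nu$, choosing $\lambda$ close enough to one in (12) completes the proof. □
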